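# Graph-based linear discriminant analysis: the minimax error and the largest connected component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based versions of linear discriminant analysis (LDA) use the conditional independence graph of the features. We ask how much knowledge of this graph is worth. Consider $n$ observations, $p$ features and a squared Mahalanobis distance of at least $\Delta$, with no bound on the eigenvalues of the covariance matrix or on the maximum degree. We prove an explicit lower bound on the minimax misclassification rate for every graph. We then construct a classifier that attains it asymptotically for all sufficiently sparse graphs when $p=O(n)$, and for all graphs of treewidth $o(n)$ when $\ln p=o(n)$. The answer depends on the graph only through the size $p_1$ of its largest connected component. It agrees with the classical formula for a known covariance matrix exactly when $\Delta\le 4p/\sqrt{np_1}$.

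*Keywords:* Connected component; Gaussian graphical models; Minimax risk; Phase transition

*AMS subject classifications:* 62H30, 62C20

## 1. Introduction

Linear discriminant analysis (LDA) separates two Gaussian populations with a common covariance matrix $\Sigma$. If their squared Mahalanobis distance is $\Delta$, the Bayes error is $\Phi(-\sqrt\Delta/2)$. When the dimension $p$ is not small relative to the sample size $n$, part of this separation is lost to estimation. Even with $\Sigma$ known, the plug-in rule asymptotically retains only

$$\Lambda_0=\frac{\Delta^2}{\Delta+4p/n}.$$

With $\Sigma$ unknown and $p<n$, Fisher's rule loses a further factor $1-p/n$; see [16] for these results and their history.

Structure in $\Sigma$ can remove the second loss. For block and tree dependence, the classical conclusion under regularity conditions is that estimating $\Sigma$ does not affect the limiting error [15,16]. Later optimality results cover banded models [3], sparse precision matrices with rare and weak signals [9], and sparse discriminant vectors [4]. They restrict the spectrum or the row sparsity. Exact limits are also known for ridge-type rules [7]. Ill-conditioned graphical models have been studied in sparse regression, where treewidth governs the success of preconditioning [12].

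Liu, Yu and Liu [14] proposed graph-based sparse LDA, which builds a general graph into the estimation of the discriminant vector. Their Assumption (A2) requires each neighborhood to lie inside the active set or outside it. Hence the active set is a union of connected components, and by their Assumption (A1) each of these has $o(\sqrt n)$ vertices. Large connected graphs, such as the autoregressive graph in their simulations, are not covered. This raises a basic question. What error can be guaranteed from the graph alone, and do its components really matter?

In this paper, we answer this question without assuming that the discriminant vector is sparse. For two broad families of graphs, the minimax error is $\Phi(-\sqrt\Lambda/2)+o(1)$, where $\Lambda$ is given in (2) below. The only feature of the graph that enters $\Lambda$ is the size of its largest component. Thus, when $p=O(n)$, a path, a star, a grid and a cubic expander are equally hard. Moreover, $\Lambda=\Lambda_0$ up to a critical separation and $\Lambda<\Lambda_0$ beyond it, so the classical conclusion does not hold uniformly even for a path. To our knowledge, neither the formula nor the transition has appeared before.

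Section 2 formulates the problem and the classifier, and Section 3 constructs the pilot estimators that it needs. Section 4 states the main results, which are illustrated in Section 5. Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Methodology

We define the minimax problem in Section 2.1. In Section 2.2, a star-shaped example leads to the classifier.

### 2.1. Problem setting and effective separation

Let $\mathcal G$ be a known graph on $\{1,\dots,p\}$ with edge set $\mathcal E$. Let $\mathcal L$ be the space of symmetric matrices that vanish off the diagonal and the edges, and put $m=\dim\mathcal L=p+|\mathcal E|$. We observe $n/2$ independent vectors from each of $\mathcal N(\mu^{(1)},\Sigma)$ and $\mathcal N(\mu^{(2)},\Sigma)$. A new vector $X$ comes from class $G$, which is 1 or 2 with equal probability. Write $\Omega=\Sigma^{-1}$ and $\delta=\mu^{(1)}-\mu^{(2)}$. For $\Delta>0$, define

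$$\Theta(\Delta)=\{(\mu^{(1)},\mu^{(2)},\Omega):\ \Omega\in\mathcal L,\ \Omega\succ0,\ \delta^\top\Omega\delta\ge\Delta\},$$

$$R_n(\mathcal G,\Delta)=\inf_{\hat g}\ \sup_{\Theta(\Delta)}\ \Pr\{\hat g(X)\ne G\}.$$

The infimum is over all classifiers built from the training data, linear or not.

Let $p_1$ be the size of the largest connected component, and put $\gamma=p/n$ and $\gamma_1=p_1/n$. We define the *effective separation* as

$$\Lambda=\max_{0\le t\le 1/(1+\sqrt{\gamma_1})}\{(2t-t^2)\Delta-4\gamma t^2\}.\tag{1}$$

The maximizer is $t=\min\{\Delta/(\Delta+4\gamma),\,1/(1+\sqrt{\gamma_1})\}$, and therefore

$$\Lambda=\begin{cases}\dfrac{\Delta^2}{\Delta+4\gamma}&\text{if }\Delta\sqrt{\gamma_1}\le4\gamma,\\[3mm] \Delta-\dfrac{\gamma_1\Delta+4\gamma}{(1+\sqrt{\gamma_1})^2}&\text{if }\Delta\sqrt{\gamma_1}>4\gamma.\end{cases}\tag{2}$$

**Lemma 1.** *Let $t$ be the maximizer in (1).*

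(i) *We have $4\gamma t^2\le t\Delta\le\Lambda$.*

(ii) *There is $D\in[0,\Delta)$ such that $B=\Delta-D$ and $N=4\gamma+\gamma_1D$ satisfy $t=B/(B+N)$ and $\Lambda=D+tB$.*

(iii) *If $n$ is replaced by $n'\le n$, the new effective separation satisfies $\Lambda'\ge(n'/n)\Lambda$.*

### 2.2. Motivation and formulation of hub-adjusted LDA

Code the label as $y=\pm1/2$, and let the $Z_j$ be independent standard normal variables. Consider the star model

$$X_1=\sqrt D\,y+Z_1,\qquad X_j=a_jX_1+b_jy+Z_j\quad(j\ge2).$$

Its separation is $D+\|b\|^2$. The part $D$ is easy to use, because it sits in one feature. However, that feature is correlated with the label. As a result, the least squares estimate of *every* $b_j$ has variance about $(4+D)/n$ instead of $4/n$. The value of $D$ in Lemma 1 balances these two effects.

It turns out that every connected graph can imitate a star, and that a sparse graph can do nothing worse. In general the hub consists of a few linear combinations of features, which must be found from the data.

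Fix $\epsilon\in(0,1/4)$ and put $k=2\lfloor\epsilon n/2\rfloor$. Set aside four balanced batches of $k+2$ observations. Each batch provides its class means and $k$ independent $\mathcal N(0,\Sigma)$ within-class contrasts. The other $n'=n-4(k+2)$ observations form the main sample. *Hub-adjusted LDA* has three steps.

1. From the first three batches, compute a symmetric matrix $\hat\Omega$ and a space $\mathcal H=\bigoplus_c\mathcal H_c$ of linear forms, as in Section 3. The forms in $\mathcal H_c$ involve only component $c$.

2. Let the columns of $H_c$ be a basis of $\mathcal H_c$. Let $\hat\delta_c$ and $S_c$ be the mean difference and pooled covariance matrix of component $c$ in the main sample. Put
$$\hat b_c=\hat\delta_c-S_cH_c(H_c^\top S_cH_c)^{-1}H_c^\top\hat\delta_c,\qquad\tilde\beta=\hat\Omega\hat b,\tag{3}$$
where $\hat b$ concatenates the $\hat b_c$.

3. On the fourth batch, fit Fisher's rule using only the forms in $\mathcal V=\mathcal H+\operatorname{span}(\tilde\beta)$.

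Step 2 is a covariance adjustment in the sense of Cochran and Bliss [5]. It places $\hat b$ in

$$\mathcal U=\{u:h^\top u=0\text{ for all }h\in\mathcal H\}.$$

Hence $\hat\Omega$ needs to be accurate only on $\mathcal U$. The method does not use $\Delta$.

## 3. Pilot estimation and method implementation

We give two constructions of $(\mathcal H,\hat\Omega)$. Under a change of coordinates $x\mapsto Tx$, a form $h$ becomes $T^{-\top}h$ and a matrix $A\in\mathcal L$ becomes $T^{-\top}AT^{-1}$. We keep the same symbols for the transformed objects.

### 3.1. Graphs with few edges

The next lemma finds the directions along which a space of matrices has too many free parameters. Its determinant argument is in the spirit of outlier removal [8].

**Lemma 2.** *Let $\mathcal T$ be an $m$-dimensional space of symmetric matrices, and let $0<\eta\le1$ and $\lambda>0$. There is an orthogonal projector $P$ with $\operatorname{rank}(I-P)\le m\ln(2/\eta)/\lambda$ such that*

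$$\sum_{a=1}^mPF_a^2P\preceq\lambda I\tag{4}$$

*for every basis $F_1,\dots,F_m$ of $\mathcal T$ that is orthonormal for $Q(A)=\|AP\|_F^2+\eta\|A\|_F^2$. If $\mathcal T$ is a direct sum of spaces supported on diagonal blocks, $P$ can be taken block diagonal.*

The proof constructs $P$ by repeated eigenvector computations. Put $\rho=1+p/k$ and $r=(1+m/n)\ln n$. Let $S_1$ and $S_2$ be the pooled covariance matrices of the first two batches. We first solve the convex problem

$$\hat\Omega_0=\operatorname{argmin}\{\operatorname{tr}(AS_1)-\ln\det A:\ A\in\mathcal L,\ A\succ0,\ S_1^{1/2}AS_1^{1/2}\preceq4\rho I\}.\tag{5}$$

If there is no minimizer, the output is arbitrary. Otherwise, obtain $W$ from $\hat\Omega_0^{-1}+S_2$ by setting the entries between different components to zero. Change coordinates by $x\mapsto W^{-1/2}x$.

Apply Lemma 2 to $\mathcal L$ with $\eta=n^{-10}$ and $\lambda=r\ln n$. Set $\mathcal H=\ker P$, so that $\mathcal U$ is the range of $P$. Let $x_1,\dots,x_k$ be the contrasts of the third batch. Starting from $A_0=\hat\Omega_0$, with $\alpha=r(\ln n)^2/k$, compute

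$$A_i=A_{i-1}-\alpha\sum_{a=1}^m\{x_i^\top A_{i-1}PF_ax_i-\operatorname{tr}(PF_a)+\eta\operatorname{tr}(A_{i-1}F_a)\}F_a.\tag{6}$$

The output is $\hat\Omega=A_k$. Recursion (6) is stochastic gradient descent for a weighted score matching loss [10,11].

### 3.2. Graphs of small treewidth

Suppose that $\mathcal G$ has treewidth $w$. A triangulation of each component gives an ordering of the features and parent sets $\pi(j)\subseteq\{1,\dots,j-1\}$ of sizes $q_j\le w$. Within each class, $X_j$ is independent of the other earlier features given $X_{\pi(j)}$; see [13].

For a set $\mathcal I$ of features, let $\hat D(\mathcal I)$ be its squared sample Mahalanobis distance in the first batch. Put $J=\lceil\{n/(w+\ln p)\}^{1/2}\rceil$ and start from $\mathcal I=\emptyset$. Replace $\mathcal I$ by some $\mathcal I\cup\pi(j)$ whenever this multiplies $1+\hat D(\mathcal I)$ by at least $1+J^{-1/2}$. Stop when no such $j$ exists or after $J$ replacements. Let $\mathcal H$ be spanned by the features in $\mathcal I$.

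In the second batch, let $\hat r_j^\top x$ be the least squares residual of feature $j$ on its parents, computed from the contrasts. Let $\mathrm{RSS}_j$ be the residual sum of squares. Let $V_j$ be the inverse scatter matrix of the parents, padded with zeros. We use the unbiased estimator

$$\hat\Omega=\sum_{j=1}^p\Big\{\frac{k-q_j-2}{\mathrm{RSS}_j}\,\hat r_j\hat r_j^\top-V_j\Big\}\tag{7}$$

of Wiesel, Eldar and Hero [17], written here in regression form.

## 4. Theoretical properties

Throughout, $n,p\to\infty$, and both $\mathcal G$ and $\Delta$ may depend on $n$. The lower bound needs no further condition. The upper bound needs *one* of the following.

(C1) $p=O(n)$ and $|\mathcal E|=o\{n^{4/3}/(\ln n)^2\}$.

(C2) $\mathcal G$ has treewidth $w$ with $w+\ln p=o(n)$.

Condition (C1) allows expanders and arbitrary hubs. Condition (C2) allows nearly exponential dimension. Neither restricts the eigenvalues of $\Sigma$. We use the pilot of Section 3.1 under (C1), and that of Section 3.2 under (C2).

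### 4.1. Lower bound

**Theorem 1** (Lower bound). *For every sequence of graphs,*

$$R_n(\mathcal G,\Delta)\ge\Phi(-\sqrt\Lambda/2)-o(1).$$

**Remark 1.** For a general graph, the proof makes adjacent features nearly equal, a device also used in [12]. This is unnecessary if the largest component contains a spanning star. The hard instances then have bounded condition number whenever $\Delta$ is bounded.

### 4.2. Upper bound

Call the coordinates $\Sigma^{-1/2}x$ *standardized*. This transformation respects the components and makes $\mathcal U$ the orthogonal complement of $\mathcal H$. In these coordinates, write

$$b=P_{\mathcal U}\delta,\qquad B=\|b\|^2,\qquad D=\|P_{\mathcal H}\delta\|^2,\qquad\Gamma=\hat\Omega-I,$$

where $P_{\mathcal U}$ and $P_{\mathcal H}$ are the orthogonal projectors.

**Proposition 1.** *Under (C1) or (C2), there is a sequence $\nu_n\to0$ such that the following holds for every parameter with probability at least $1-\nu_n$. We have $\dim\mathcal H\le\nu_nn$, and either $D\ge1/\nu_n$ or*

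$$\|\Gamma P_{\mathcal U}\|_F^2\le\nu_np,\quad\|\Gamma b\|^2\le\nu_n\{B+\gamma(1+D)\},\quad(b^\top\Gamma b)^2\le\nu_n\{B^2+(1+\gamma)(1+D)^2\}.\tag{8}$$

**Theorem 2** (Minimax error). *Under (C1) or (C2), hub-adjusted LDA satisfies*

$$\sup_{\Theta(\Delta)}\Pr\{\hat g(X)\ne G\}\le\Phi\big(-\sqrt{(1-4\epsilon)\Lambda}/2\big)+o(1).$$

*Consequently,*

$$R_n(\mathcal G,\Delta)=\Phi(-\sqrt\Lambda/2)+o(1).$$

The objective in (1) is strictly concave, and its unconstrained maximum is $\Lambda_0$. This gives the transition.

**Corollary 1.** *Assume (C1) or (C2). Suppose that $\Delta$ is fixed, $\gamma\to\bar\gamma\in(0,\infty)$ and $\gamma_1\to\bar\gamma_1$. The limiting minimax error equals the limiting error of the plug-in rule with known $\Sigma$ if $\Delta\sqrt{\bar\gamma_1}\le4\bar\gamma$. Otherwise it is strictly larger.*

**Remark 2.** By Proposition 1 of [14], the overall covariance matrix is $\Sigma+\delta\delta^\top/4$. In standardized coordinates it has a spike of size $\Delta/4$. For a connected graph, our transition occurs when this spike equals $\sqrt\gamma$, the spectral threshold of [2]. The proofs do not use this coincidence.

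## 5. Examples

The numbers in this section are evaluations of (2).

**Example 1** (Blocks and chains). Let $p=n$ and fix $\Delta$. For disjoint blocks of five features, $\Lambda=\Lambda_0$ for large $n$. Joining consecutive blocks by single edges makes the graph connected, and then $\Lambda=3\Delta/4-1$ for $\Delta\ge4$. The same value holds for the AR(3) graph, a square grid, and every connected graph of bounded average degree.

**Table 1.** Limiting error in percent when $p=n$.

| $\Delta$ | Bayes rule | Minimax, disjoint blocks | Minimax, connected graph |
|---|---|---|---|
| 4 | 15.87 | 23.98 | 23.98 |
| 16 | 2.28 | 3.68 | 4.86 |
| 36 | 0.13 | 0.22 | 0.54 |

**Example 2** (Random sparse graphs). Let $\mathcal G$ be an Erdős–Rényi graph with fixed mean degree $d$, and let $p/n\to\bar\gamma\in(0,\infty)$. Then $p_1/p$ converges in probability to the largest root $\zeta$ of $1-\zeta=e^{-d\zeta}$. For $d\le1$, estimating $\Sigma$ costs nothing in the limit. For $d>1$, it has a cost exactly when $\Delta>4\sqrt{\bar\gamma/\zeta}$.

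**Example 3** (Very high dimensions). Let $\mathcal G$ be connected and satisfy (C2), with $p/n\to\infty$ and $\Delta=x\sqrt{p/n}$ for a fixed $x>0$. Then $\Lambda_0\to x^2/4$. In contrast, $\Lambda$ tends to $x^2/4$ for $x\le4$ and to $2x-4$ for $x>4$. Thus the graph substitutes for $\Sigma$ exactly when the attainable error is at least $\Phi(-1)\approx15.9\%$. At $x=12$, the error is 0.13% given $\Sigma$ and 1.27% given the graph.

## 6. Discussion

Under (C1) or (C2), the worst-case cost of estimating the covariance matrix is determined by the largest component. A feature that is correlated with the label makes it harder to estimate the effects of all other features in its component, and connectivity alone allows this to happen.

We do not know whether the edge condition in (C1) can be relaxed to $|\mathcal E|=o(n^2)$. The exponent $4/3$ enters only through the pilot estimator. Our approximation is additive, so it does not give the error exponent when $\Lambda\to\infty$. It also remains to determine how (2) changes with a sparse discriminant vector or with unlabeled data, the two further resources used in [14].

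## Appendix A. Proofs of the theoretical results

The constants $c,C$ may depend on $\epsilon$ and, under (C1), on the bound for $p/n$. In Sections A.4–A.6, stochastic orders are uniform in the parameter. We use three standard facts.

(F1) With probability at least $1-2e^{-x^2/2}$, the largest singular value of a $q\times k$ standard Gaussian matrix is at most $\sqrt k+\sqrt q+x$ and, if $q\le k$, the smallest is at least $\sqrt k-\sqrt q-x$ [6].

(F2) For i.i.d. symmetric $m\times m$ matrices $G_i$, we have $\mathrm E\operatorname{tr}\exp(-\theta\sum_{i\le k}G_i)\le m\|\mathrm Ee^{-\theta G_1}\|^k$ [1].

(F3) If $z\sim\mathcal N(0,I)$, then $\operatorname{var}(z^\top Az)\le2\|A\|_F^2$ for every square matrix $A$.

### A.1. Proof of Lemma 1

The inequality $t\le\Delta/(\Delta+4\gamma)$ gives $4\gamma t^2\le t(1-t)\Delta$, which implies (i).

For (ii), take $D=0$ if $t=\Delta/(\Delta+4\gamma)$. Otherwise, $B/(B+N)$ exceeds $t$ at $D=0$ and vanishes at $D=\Delta$, so it equals $t$ for some $D$ in between. In this second case $1-\gamma_1t^2=2t-t^2$. In both cases,

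$$D+tB=D+2tB-t^2(B+N)=(1-\gamma_1t^2)D+(2t-t^2)B-4\gamma t^2=\Lambda.$$

For (iii), the point $tn'/n$ is feasible in the problem defining $\Lambda'$, and its value is at least $(n'/n)\Lambda$. □

### A.2. Proof of Lemma 2

Start with $P=I$. The left side of (4) does not depend on the choice of orthonormal basis. If (4) fails, choose a unit eigenvector $u$ with eigenvalue above $\lambda$ and replace $P$ by $P-uu^\top$. In the block case the left side is block diagonal, so $u$ can be chosen inside one block.

This step subtracts the form $A\mapsto\|Au\|^2$ from $Q$. In the basis $(F_a)$, that form has a matrix $0\preceq K\prec I$ with trace $\sum_a\|F_au\|^2>\lambda$. Hence the determinant of $Q$ is multiplied by $\det(I-K)\le e^{-\lambda}$. In a fixed Frobenius-orthonormal basis, this determinant always lies in $[\eta^m,2^m]$. There are therefore at most $m\ln(2/\eta)/\lambda$ steps. □

### A.3. Proof of Theorem 1

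The claim is trivial if $\Lambda\to\infty$, so by passing to subsequences we may assume that $\Lambda$ is bounded. Take $t,D,B,N$ from Lemma 1(ii). Then $D$, $tB$ and $\gamma t^2$ are bounded.

Number the largest component $1,\dots,p_1$. Put $D_j=D$ for $2\le j\le p_1$ and $D_j=0$ for $j>p_1$, and let $c_j=\sqrt{D_j}/(4+D_j)$. We first study the model

$$X_1=\sqrt D\,y+Z_1,\qquad X_j=b_js_j+Z_j,\qquad s_j=y-c_jX_1\quad(j\ge2).\tag{A.1}$$

Its separation is $D+\|b\|^2$, and $\mathrm E(s_j^2\mid y)=1/(4+D_j)$.

Fix $\theta>1$. Give the $b_j$ independent $\mathcal N(0,\tau_j^2)$ priors, where

$$\tau_j^2=\theta\,\frac BN\,\frac{4+D_j}n.$$

These variances have bounded ratios and sum to $\{\theta+o(1)\}B$. Hence $\|b\|^2\ge B$ with probability tending to one.

Let $f_j$ be the sum of $s_j^2$ over the training sample. The $f_j$ take at most two values, and $f_j=\{1+o_P(1)\}n/(4+D_j)$. Since $t=(B/N)/(1+B/N)$,

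$$\kappa_j:=\frac{\tau_j^2f_j}{1+\tau_j^2f_j}\le\{\theta+o_P(1)\}t.$$

Under the posterior, the $b_j$ are independent $\mathcal N(\bar b_j,v_j)$ with $v_j=\kappa_j/f_j$. Given the training values of $X_1$, the posterior means $\bar b_j$ are independent $\mathcal N(0,\kappa_j\tau_j^2)$. It follows that

$$\|\bar b\|^2\le\theta^2tB+o_P(1),\qquad\sum_jv_j^2=O_P(pt^2/n^2)=O_P(1/n).$$

Now consider the new observation. Given the training data, its label and its first feature, its other features are independent $\mathcal N(\bar b_js_j,\,1+v_js_j^2)$. Replace these variances by one. For either label, this changes the law by a Kullback–Leibler divergence of at most $\sum_jv_j^2\,\mathrm E(s_j^4)/4=o_P(1)$.

The resulting model is (A.1) with known coefficients $\bar b$. Its Bayes error is $\Phi\{-(D+\|\bar b\|^2)^{1/2}/2\}$. By Pinsker's inequality, the Bayes risk under our prior is at least

$$\Phi(-\theta\sqrt\Lambda/2)-o(1).\tag{A.2}$$

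It remains to move from the star to $\mathcal G$. Choose a spanning tree of the largest component, rooted at 1, and let $j^-$ be the parent of $j$. For $\sigma>0$, put $Y_1=X_1=\sqrt D\,y+Z_1$ and define along the tree

$$X_j=b_j(y-c_jY_{j^-})+Z_j,\qquad Y_j=Y_{j^-}+\sigma X_j\qquad(2\le j\le p_1).$$

For $j>p_1$, put $Y_j=X_j=b_jy+Z_j$. On the tree,

$$Y_j=(1-\sigma c_jb_j)Y_{j^-}+\sigma(b_jy+Z_j).$$

Thus $Y$ follows an LDA model with precision matrix in $\mathcal L$ and separation $D+\|b\|^2$.

The vector $X$ is a known invertible linear function of $Y$. For fixed $n,p,b$, its class distributions converge in total variation to those of (A.1) as $\sigma\to0$. By dominated convergence, the Bayes risks converge too. Hence $R_n(\mathcal G,\Delta)$ is at least (A.2) minus $\Pr(\|b\|^2<B)$. Letting $\theta\downarrow1$ completes the proof. □

### A.4. Proof of Proposition 1 under (C1)

We need the following restricted eigenvalue bound.

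**Lemma 3.** *Let $\mathcal T$ be an $m$-dimensional space of symmetric $p\times p$ matrices. Let $S=ZZ^\top/k$, where $Z$ is a $p\times k$ standard Gaussian matrix. Suppose that $p=O(k)$ and $m(\ln k)^2=o(k^2)$. With probability tending to one, uniformly in $\mathcal T$, we have $\|S\|\le4\rho$ and*

$$\|A\|_F^2\le148\rho\operatorname{tr}(ASA)\quad\text{for all }A\in\mathcal T.$$

**Proof.** The first claim follows from (F1). Apply Lemma 2 with $\eta=1/(66\rho)$ and $\lambda=k/(\ln k)^2$. Then $I-P$ has rank $o(k)$.

For $z\sim\mathcal N(0,I)$, let $G(z)\succeq0$ be the matrix of the form $A\mapsto\|PAz\|^2+\eta\|A\|_F^2$ in the basis $(F_a)$. Then $\mathrm EG(z)=I$. If $Q(A)=1$, (F3) and (4) give

$$\sum_a\operatorname{var}(z^\top APF_az)\le2\sum_a\|APF_a\|_F^2\le2\lambda.$$

Thus $\mathrm EG(z)^2\preceq(1+2\lambda)I$. As $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

$$\|\mathrm Ee^{-\theta G(z)}\|\le\exp\{-\theta+\theta^2(1+2\lambda)/2\}.$$

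Take $\theta=1/(2+4\lambda)$ in (F2). By Markov's inequality, the average of $G$ over the columns of $Z$ is at least $I/2$, except with probability at most $m\exp\{-k/(8+16\lambda)\}\to0$. Writing $a=\operatorname{tr}(ASA)$, we obtain

$$\|AP\|_F^2\le2a+\eta\|A\|_F^2.$$

By (F1), the compression of $S$ to $\ker P$ is at least $I/4$ with probability tending to one. Then

$$\|A(I-P)\|_F\le2\|A(I-P)S^{1/2}\|_F\le2\sqrt a+4\sqrt\rho\,\|AP\|_F.$$

Combining the two bounds gives $\|A\|_F^2\le8a+33\rho\|AP\|_F^2\le74\rho a+\|A\|_F^2/2$. □

*Step 1: the matrix $W$.* Problem (5) is equivariant, so we work in standardized coordinates. Assume the conclusions of Lemma 3 for $S_1$ and $\mathcal L$. Then $I$ is feasible. The feasible set is bounded, because its elements satisfy $\|A\|_F^2\le C\|A\|_F\operatorname{tr}(AS_1)\le Cp\|A\|_F$. Hence $\hat\Omega_0$ exists.

Let $\omega_i$ be its eigenvalues. Put $A=\hat\Omega_0-I$ and $L=\sum_i(\omega_i-1)^2/\omega_i$. The constraint in (5) says that $S_1\preceq4\rho\hat\Omega_0^{-1}$, so Lemma 3 gives $\|A\|_F^2\le CL$. First-order optimality in the direction $-A$ gives

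$$L=\operatorname{tr}\{(I-\hat\Omega_0^{-1})A\}\le\operatorname{tr}\{(I-S_1)A\}\le\|\Pi(S_1-I)\|_F\|A\|_F,$$

where $\Pi$ is the Frobenius projection onto $\mathcal L$. Hence $L\le C\|\Pi(S_1-I)\|_F^2$. This squared norm has mean $2m/k$, so $L\le r$ with probability tending to one.

On that event $\hat\Omega_0^{-1}\preceq(r+2)I$. Also, the span $\mathcal O$ of the eigenvectors with $\omega_i>2$ has dimension at most $2r=o(k)$. Write any vector as $v=v_1+v_2$, with $v_1\in\mathcal O$ and $v_2\perp\mathcal O$. Then $\|v_2\|^2\le2v^\top\hat\Omega_0^{-1}v$. Since $S_2$ is independent of $\mathcal O$, (F1) shows that, with probability tending to one, $\|S_2\|\le4\rho$ and

$$\|v_1\|\le2\|S_2^{1/2}v_1\|\le2\|S_2^{1/2}v\|+4\sqrt\rho\,\|v_2\|\quad\text{for all }v.$$

Therefore $cI\preceq\hat\Omega_0^{-1}+S_2\preceq CrI$. Taking the block-diagonal part preserves these bounds. Moreover, $\operatorname{tr}(A^2W)\le L+4\rho\|A\|_F^2\le Cr$.

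*Step 2: the mean of the recursion.* Condition on the first two batches, on the events just described, and use the coordinates in which $W=I$. Step 1 becomes

$$(c/r)I\preceq\Sigma\preceq CI,\qquad\|\Sigma^{1/2}(\hat\Omega_0-\Omega)\|_F^2\le Cr.\tag{A.3}$$

From now on $\eta=n^{-10}$ and $\lambda=r\ln n$. Lemma 2 gives $\dim\mathcal H\le Cn/\ln n$.

Equip $\mathcal L$ with the inner product defined by $Q$. The conditional mean of the sum in (6) is the gradient at $A_{i-1}$ of

$$f(A)=\tfrac12\|\Sigma^{1/2}(A-\Omega)P\|_F^2+\tfrac\eta2\|A\|_F^2.$$

By (A.3), its Hessian $\mathcal K$ has spectrum in $[c/r,C]$. Let $A_*$ be its minimizer. Again by (A.3), $f(A_*)\le f(\Omega)=o(1)$ and $f(A_0)\le Cr$.

Since $\alpha\to0$, the means $\bar A_i=\mathrm EA_i=A_*+(I-\alpha\mathcal K)^i(A_0-A_*)$ satisfy

$$f(\bar A_i)\le Cr,\qquad f(\bar A_k)\le f(A_*)+Cr\,e^{-c(\ln n)^2}=o(1).\tag{A.4}$$

Because $\|\Omega\|\le Cr$, the first bound implies $\|\Sigma^{1/2}\bar A_iP\|^2\le Cr$.

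*Step 3: the fluctuation.* Put $\Xi_i=A_i-\bar A_i$. If $\operatorname{cov}(\Xi_i)\preceq vI$ in the basis $(F_a)$, then (4) gives

$$\mathrm E(P\Xi_i\Sigma\Xi_iP)\preceq Cv\sum_aPF_a^2P\preceq Cv\lambda I.\tag{A.5}$$

We have $\Xi_{i+1}=(I-\alpha\mathcal K)\Xi_i-\alpha e_{i+1}$, where $e_{i+1}$ is a martingale difference. By (F3), the variance of its inner product with $F\in\mathcal L$ is at most

$$2\,\mathrm E\|\Sigma^{1/2}A_iPF\Sigma^{1/2}\|_F^2\le2\|\mathrm E(PA_i\Sigma A_iP)\|\,\|PF\Sigma^{1/2}\|_F^2.$$

Hence $\operatorname{cov}(e_{i+1})\preceq C_1(r+v\lambda)\mathcal K$ for a constant $C_1$, and

$$\operatorname{cov}(\Xi_{i+1})\preceq v(I-\alpha\mathcal K)+\alpha^2C_1(r+v\lambda)\mathcal K.$$

Choose $v=2C_1\alpha r$. Condition (C1) gives $\alpha r\lambda=r^3(\ln n)^3/k\to0$. In particular $C_1\alpha\lambda\le1/2$ for large $n$, and the last display is then at most $vI$. Since $\Xi_0=0$, induction shows that (A.5) holds at $i=k$, with $v\lambda\to0$.

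Combine this with (A.4) and $\Omega\succeq cI$. For every $u\in\mathcal U$,

$$\mathrm E\|\Sigma^{1/2}(\hat\Omega-\Omega)u\|^2\le o(1)\,u^\top\Omega u.$$

In standardized coordinates, this reads $\mathrm E\|\Gamma u\|^2\le o(1)\|u\|^2$. Apply it to $b$ and to an orthonormal basis of $\mathcal U$, which are fixed by the conditioning. Markov's inequality and $(b^\top\Gamma b)^2\le B\|\Gamma b\|^2$ give (8). □

### A.5. Proof of Proposition 1 under (C2)

We have $J\to\infty$ and $J(w+\ln p)=o(n)$, so $\dim\mathcal H\le Jw=o(n)$. There are at most $(p+1)^J$ unions of at most $J$ parent sets. Let $D(\mathcal I)$ be the population version of $\hat D(\mathcal I)$. By (F1) and a union bound,

$$1+\hat D(\mathcal I)=\{1+o_P(1)\}\{1+D(\mathcal I)\}$$

simultaneously for all these unions.

If $J$ replacements occur, then $1+D\ge\{1-o_P(1)\}(1+J^{-1/2})^J$, which diverges. Otherwise,

$$\max_j\{D(\mathcal I\cup\pi(j))-D\}=o_P(1+D).$$

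Work in standardized coordinates, and let $P_j$ project onto the span of the parent features of $j$. The difference in braces is the squared length of the projection of $b$ onto $\mathcal H+\operatorname{range}(P_j)$. Thus $d_j=\|P_jb\|^2$ satisfies $d:=\max_jd_j=o_P(1+D)$.

Condition on the first batch. Let $u_j^\top x$ be the population residual of feature $j$ on its parents, scaled to unit variance. The $u_j$ form an orthonormal basis. By normal regression theory, (7) gives $\Gamma=\sum_j\Gamma_j$ with

$$\Gamma_j=(\tau_j-1)u_ju_j^\top+\tau_j(u_j\zeta_j^\top+\zeta_ju_j^\top)+(\tau_j\zeta_j\zeta_j^\top-V_j).$$

Given the first $j-1$ features of the contrasts, $\zeta_j\sim\mathcal N(0,V_j)$ and $\tau_j\sim(k-q_j-2)/\chi^2_{k-q_j}$ are independent. As $\mathrm E\tau_j=1$, the $\Gamma_j$ are martingale differences.

We have $\operatorname{var}(\tau_j)\le C/k$. For a unit vector $v$ in the range of $P_j$, we have $v^\top V_jv\sim1/\chi^2_{k-q_j+1}$. Hence

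$$\mathrm E(b^\top\zeta_j)^4\le Cd_j^2/k^2,\qquad\mathrm E\|\zeta_j\|^4\le Cw^2/k^2.$$

The matrix $V_j$ is the conditional mean of $\tau_j\zeta_j\zeta_j^\top$, so subtracting it cannot increase second moments. With $b_j=u_j^\top b$, the Cauchy–Schwarz inequality now yields

$$\mathrm E\|\Gamma_j\|_F^2\le C\frac{w+1}k,\quad\mathrm E\|\Gamma_jb\|^2\le C\frac{(w+1)b_j^2+d_j}k,\quad\mathrm E(b^\top\Gamma_jb)^2\le C\Big(\frac{b_j^4+b_j^2d_j}k+\frac{d_j^2}{k^2}\Big).$$

Sum over $j$, using orthogonality and $\sum_jb_j^2=B$. The conditional means of the three quantities in (8) are at most a constant times

$$\frac{(w+1)p}k,\qquad\frac{(w+1)B+pd}k,\qquad\frac{B^2+Bd}k+\frac{pd^2}{k^2},$$

respectively. Since $w=o(k)$, $p/k\le C\gamma$ and $d=o_P(1+D)$, Markov's inequality gives (8). □

### A.6. Proof of Theorem 2

Let $\gamma'$, $\gamma_1'$, $\Lambda'$ and $t$ refer to (1) with sample size $n'$. By Lemma 1(iii), it suffices to bound the error by $\Phi(-\sqrt{\Lambda'}/2)+o(1)$.

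We may assume that $\Lambda'$ is bounded. Indeed, the rule does not depend on $\Delta$, and lowering $\Delta$ enlarges $\Theta(\Delta)$. We can therefore cap $\Lambda'$ at any constant and let that constant grow afterwards. Lemma 1(i) then shows that $t^2(1+\gamma)$ is bounded.

Work in standardized coordinates and condition on the pilot, on the event in Proposition 1. Put $\Delta_{\mathcal V}=\|P_{\mathcal V}\delta\|^2$. We claim that

$$\Delta_{\mathcal V}\ge\Lambda'-o_P(1).\tag{A.6}$$

Since $\Delta_{\mathcal V}\ge D$, this is immediate if $D\ge1/\nu_n$. Otherwise (8) holds. With $M=1+D+tB$, it gives

$$t^2\|\Gamma b\|^2=o(M),\qquad t\,b^\top\Gamma b=o(M).$$

Put $\xi=\hat b-b$. Let $Z_c$ hold the coordinates of the main-sample contrasts in an orthonormal basis of $\mathcal H_c$, and let $g_c$ hold those of $\hat\delta$. By (3), given all $Z_c$ and $g_c$, the blocks $\xi_c$ are independent centered Gaussian vectors. Block $c$ is isotropic on the corresponding block of $\mathcal U$, with variance

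$$s_c=4/n'+g_c^\top(Z_cZ_c^\top)^{-1}g_c.$$

Because $\dim\mathcal H=o(n)$, (F1) applied on $\mathcal H$ gives $Z_cZ_c^\top\succeq\{1-o_P(1)\}n'I$ simultaneously for all $c$. Also $\sum_c\|g_c\|^2=D+o_P(1+D)$. Hence $s:=\max_cs_c=O_P(M/n)$.

Every component has at most $p_1$ vertices, so the conditional mean of $\|\xi\|^2$ is at most

$$4\gamma'+\gamma_1'\{D+o_P(1+D)\}.$$

Its conditional variance is at most $2s$ times this mean. Since $\gamma_1't^2\le1$, we obtain

$$t^2\|\xi\|^2\le t^2(4\gamma'+\gamma_1'D)+o_P(M)=O_P(M).$$

The conditional variances of $t\,b^\top\xi$ and $t\,b^\top\Gamma\xi$ are $O_P(M^2/n)$. The conditional mean of $t^2\|\Gamma\xi\|^2$ is at most $t^2s\nu_np=o_P(M)$. As $\tilde\beta=(I+\Gamma)(b+\xi)$, it follows that

$$t\,b^\top\tilde\beta=tB+o_P(M),\qquad t^2\|\tilde\beta\|^2\le t^2(B+4\gamma'+\gamma_1'D)+o_P(M).$$

The vector $P_{\mathcal H}\delta+t\tilde\beta$ belongs to $\mathcal V$. The constraint in (1) gives $1-\gamma_1't^2\ge2t-t^2$. Therefore

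$$\begin{aligned}\Delta_{\mathcal V}&\ge D+B-\|b-t\tilde\beta\|^2\\&\ge(1-\gamma_1't^2)D+(2t-t^2)B-4\gamma't^2-o_P(M)\\&\ge\Lambda'+t(D+B-\Delta)-o_P(M),\end{aligned}$$

where we used $D+B\ge\Delta$. Since $t\Delta\le\Lambda'$, this also gives $\Delta_{\mathcal V}\ge tB-o_P(M)$. Together with $\Delta_{\mathcal V}\ge D$, it shows that $M=O_P(1+\Delta_{\mathcal V})$. Hence $\Delta_{\mathcal V}\ge\Lambda'-o_P(1+\Delta_{\mathcal V})$, which proves (A.6) because $\Lambda'$ is bounded.

The fourth batch is independent of $\mathcal V$, and $\dim\mathcal V=o(k)$. On $\mathcal V$, its covariance matrix is $I+o_P(1)$ in operator norm, and its class means have errors of norm $o_P(1)$. The unit direction $v$ of Fisher's rule thus satisfies

$$v^\top\delta\ge\{1-o_P(1)\}\Delta_{\mathcal V}^{1/2}-o_P(1),$$

and its threshold is within $o_P(1)$ of the true midpoint. By (A.6), the conditional error is at most $\Phi(-\sqrt{\Lambda'}/2)+o_P(1)$. Taking expectations proves the first assertion.

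As $\epsilon\to0$, $\Phi(-\sqrt{(1-4\epsilon)x}/2)$ converges to $\Phi(-\sqrt x/2)$ uniformly in $x\ge0$. Together with Theorem 1, this proves the second assertion. □
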